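\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\e{\epsilon}
\def\olp{\overline{p}}
\def\olen{\overline{\epsilon_n}}
\def\oleni{\overline{\epsilon_{ni}}}
\def\olenj{\overline{\epsilon_{nj}}}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]

\title{A pairwise proof of the asymptotic equivalence of the jackknife
and infinitesimal jackknife variance estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottlieb's theorem on the equivalence of the two jackknife variance
estimators is proved by writing both as sums over pairs of observations
and comparing the sums term by term. For a function of the mean whose
derivative is H\"older continuous of order $h$, the comparison takes one
inequality and needs $2+h$ moments instead of $2+2h$. Trimmed
L-statistics are treated in the same way.
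\end{abstract}

\section{Introduction}

The subject of this note is the estimate
\begin{equation}
\label{equiv}
   v_{jack}-v_{ijack} \ = \ \mathrm{O}_{\mathrm p}\big(n^{-h}\big)
\end{equation}
relating the jackknife variance estimator to the infinitesimal jackknife
of Jaeckel (1972). The first estimator is computed by deleting
observations, while the second usually has a closed form that is easier
to analyze. When (\ref{equiv}) holds with $h>1/2$, a central limit
theorem for either one is a central limit theorem for both.

Beran (1984) obtained the equivalence of these estimators from
second-order differentiability of the statistic. Gottlieb (2003),
continuing Gottlieb (2001), showed that a first derivative can be enough.
His main result, Proposition~3.1 of the 2003 paper, gives (\ref{equiv})
for a function $g$ of the sample mean when $g'$ is globally H\"older
continuous of order $h>1/2$ and the population has $2+2h$ moments. He
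also gives a criterion for general functionals and applies it to trimmed
L-statistics.

His proof follows the usual pattern for jackknife asymptotics (compare
Miller (1964) and Chapter~2 of Shao and Tu (1995)). Each centered
pseudovalue is split into a linear term and a remainder, the square is
expanded, the mean square of the remainders is estimated, and the cross
term is controlled by the Cauchy--Schwarz inequality. For functions of
the mean, all of these steps can be dropped. A variance depends only on
pairwise differences, and the difference of two pseudovalues is exactly
$g'(\eta)(x_i-x_j)$ for some $\eta$ near the sample mean. Thus the two
estimators are, up to normalization, the same sum with slightly different
values of $(g')^2$ as coefficients. It only remains to apply the H\"older
condition to $(g')^2$. Since no remainder is squared, the moment needed
falls from $2+2h$ to $2+h$.

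The ingredients are old. The pairwise form of a variance is classical
(see Hoeffding (1948)) and is familiar in work on the inequality of Efron
and Stein (1981). The mean value theorem was applied to the jackknife by
Miller (1964). Gottlieb (2001, 2003) applies it to pairs of leave-one-out
means, as we do, but then averages over one index to form the remainders;
his 2001 estimates, like ours, hold almost surely. The use of spacings to
jackknife an L-statistic is also not new; see Parr and Schucany (1982).
Our contribution is to keep the pairs intact throughout the comparison.

Section~\ref{background} gives the definitions and the pairwise identity.
The main result is proved in Section~\ref{mean}. Section~\ref{L}, which
is independent of it, derives the general criterion and the result on
L-statistics from the same identity.

\section{Background and definitions}
\label{background}

We keep the notation of Gottlieb (2003). The observations
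$x_1,x_2,\ldots$ are real and iid with law $p$. For $n\ge2$, let $\e_n$
be the empirical measure of the first $n$ of them, and let $\e_{ni}$ be
the empirical measure of the $n-1$ that remain when $x_i$ is deleted.
With $\delta(x)$ the unit mass at $x$,
\begin{equation}
\label{delete}
   \e_{ni}-\e_n \ = \ -\frac{\delta(x_i)-\e_n}{n-1}.
\end{equation}
A functional $T$ with linear derivative $\partial T_q$ at $q$ has
influence function $\phi_q(x)=\partial T_q(\delta(x)-q)$. Its
pseudovalues and empirical influence values are
\[
   Q_i \ = \ nT(\e_n)-(n-1)T(\e_{ni}), \qquad
   \phi_i \ = \ \phi_{\e_n}(x_i),
\]
and $\sum_i\phi_i=0$ by linearity. Writing $\overline Q$ for the average
of the $Q_i$, the two estimators are
\[
   v_{jack} \ = \ \frac1{n-1}\sum_{i=1}^n\big(Q_i-\overline Q\,\big)^2,
   \qquad
   v_{ijack} \ = \ \frac1n\sum_{i=1}^n\phi_i^2 .
\]

Any $n$ numbers $a_i$ with average $\overline a$ satisfy
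$n\sum_i(a_i-\overline a)^2=\sum_{i<j}(a_i-a_j)^2$. Applying this to the
$Q_i$ and to the $\phi_i$ gives
\begin{equation}
\label{pairs}
   v_{jack}-v_{ijack} \ = \ \frac{v_{ijack}}{n-1}
      \ + \ \frac1{n(n-1)}\sum_{i<j}D_{ij},
\end{equation}
where
\[
   D_{ij} \ = \ (Q_i-Q_j)^2-(\phi_i-\phi_j)^2 .
\]

Throughout, $0<h\le1$. The upper limit is implicit in Gottlieb's
statements: for the sample mean itself every $D_{ij}$ is zero, and
(\ref{pairs}) is of exact order $1/n$ unless $p$ is degenerate. We prove
almost sure bounds, which imply the corresponding bounds in probability.

\section{Functions of the mean}
\label{mean}

Write $\overline q$ for the mean of $q$, and take $T(q)=g(\overline q)$
with $g\in C^1(\RR)$. Then $\phi_i=g'(\olen)(x_i-\olen)$.

\begin{proposition}
\label{Main}
Suppose that $p$ has a finite moment of order $2+h$ and that $g'$ is
H\"older continuous of order $h$ in a neighborhood of $\olp$. Then
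\[
   v_{jack}-v_{ijack} \ = \ \mathrm O\big(n^{-h}\big)
   \qquad\mbox{almost surely.}
\]
\end{proposition}

\noindent{\bf Proof}:\quad
Put $d_i=|x_i-\olen|$ and $M_n=\frac1n\sum_i d_i^{2+h}$. By convexity,
$M_n\le 2^{2+h}\frac1n\sum_i|x_i|^{2+h}$. So the strong law gives, almost
surely, $\olen\to\olp$ and $M_n=\mathrm O(1)$. In particular $v_{ijack}$
is bounded and $\max_i d_i\le(nM_n)^{1/(2+h)}=\mathrm o(n)$. As
$|\oleni-\olen|=d_i/(n-1)$, for large $n$ all the means $\oleni$ and
$\olen$ lie in a fixed compact interval about $\olp$ on which $g'$ is
H\"older of order $h$. So is $(g')^2$ there, with constant $K$, say.

By the mean value theorem, for some $\eta$ between $\oleni$ and $\olenj$,
\[
   Q_i-Q_j \ = \ (n-1)\big(g(\olenj)-g(\oleni)\big)
           \ = \ g'(\eta)(x_i-x_j).
\]
If $d=\max(d_i,d_j)$, then $|\eta-\olen|\le d/(n-1)$ and
$|x_i-x_j|\le2d$. Hence
\[
   |D_{ij}| \ = \ \big|g'(\eta)^2-g'(\olen)^2\big|\,(x_i-x_j)^2
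   \ \le \ \frac{4K\big(d_i^{2+h}+d_j^{2+h}\big)}{(n-1)^h}.
\]
Each index belongs to $n-1$ pairs, so (\ref{pairs}) yields
\[
   |v_{jack}-v_{ijack}| \ \le \ \frac{v_{ijack}}{n-1}
      +\frac{4KM_n}{(n-1)^h} \ = \ \mathrm O\big(n^{-h}\big).
   \tag*{$\square$}
\]

Gottlieb's Proposition~3.1 is the special case in which $h>1/2$, the
H\"older condition is global, and $p$ has $2+2h$ moments.

For Lipschitz $g'$ we have thus replaced four moments by three, and no
lower order will do. Take $g(x)=x^2/2$, and let $p$ be a law on
$[0,\infty)$ with finite variance and infinite third moment. With
$m_k=\frac1n\sum_i(x_i-\olen)^k$, direct calculation gives
\[
   \frac{n-1}{n}\,v_{jack}-v_{ijack} \ = \
   -\frac{\olen\,m_3}{n-1}+\frac{m_4-m_2^2}{4(n-1)^2}.
\]
Almost surely $m_2$ is bounded, $m_3\to\infty$, and
$m_4\le(nm_2)^{1/2}\big(m_3+2\,\olen^{\,3}\big)=\mathrm o(nm_3)$.
Therefore $n(v_{jack}-v_{ijack})\to-\infty$.

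\section{Trimmed L-statistics}
\label{L}

Let $\ell:[0,1]\to\RR$ be continuous and vanish outside
$[\alpha,1-\alpha]$, where $0<\alpha<1/2$. Denote the cdf's of $p$ and
$\e_n$ by $P$ and $P_n$. Gottlieb (2003) considers the two functionals
\[
   L(p)=\int_0^1P^{-1}(s)\ell(s)\,ds, \qquad
   \mathcal L(p)=\int x\,\ell(P(x))\,p(dx),
\]
which agree when $P$ is continuous. He approaches them through the
following general criterion, his Proposition~4.1. Here $\|q'-q\|$ is the
uniform distance between cdf's.

\begin{proposition}
\label{General}
Suppose there are $C,\delta>0$ such that
\[
   \big|T(q')-T(q)-\partial T_q(q'-q)\big| \ \le \ C\|q'-q\|^{1+h}
\]
whenever $\|q-p\|<\delta$ and $\|q'-p\|<\delta$. Then, almost surely,
\[
   v_{jack}-v_{ijack} \ = \ \mathrm O\big((1+v_{ijack})\,n^{-h}\big).
\]
In particular, (\ref{equiv}) holds if $v_{ijack}$ is bounded in
probability.
\end{proposition}

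\noindent{\bf Proof}:\quad
By (\ref{delete}), $\|\e_{ni}-\e_n\|\le1/(n-1)$. By the
Glivenko--Cantelli theorem, almost surely for large $n$ the hypothesis
applies to $q=\e_n$ and every $q'=\e_{ni}$. Together with (\ref{delete})
it gives $|Q_i-T(\e_n)-\phi_i|\le C(n-1)^{-h}$. Thus $Q_i-Q_j$ is within
$\rho=2C(n-1)^{-h}$ of $\phi_i-\phi_j$, and
\[
   |D_{ij}| \ \le \ 2\rho\,|\phi_i-\phi_j|+\rho^2
   \ \le \ \rho\,(\phi_i-\phi_j)^2+\rho+\rho^2 .
\]
Insert this in (\ref{pairs}) and use
$\sum_{i<j}(\phi_i-\phi_j)^2=n^2v_{ijack}$. \hfill$\square$

\medskip

For L-statistics one can bypass the criterion and read off the pairwise
differences directly. If $q$ has cdf $F$ and support in $[a,b]$, then
$F^{-1}(s)=b-\int_a^b{\bf 1}\{s\le F(y)\}\,dy$, whence
\[
   L(q) \ = \ b\int_0^1\ell(s)\,ds-\int_a^b\!\int_0^{F(y)}\ell(s)\,ds\,dy .
\]
Differentiating at $\e_n$ in the direction $\delta(x_i)-\e_n$ gives
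\begin{equation}
\label{Linf}
   \phi_i \ = \ \int\big(P_n(y)-{\bf 1}\{x_i\le y\}\big)\,\ell(P_n(y))\,dy,
\end{equation}
and so
\begin{equation}
\label{Lvar}
   v_{ijack} \ = \ \iint\ell(P_n(y))
   \big[P_n(y\wedge z)-P_n(y)P_n(z)\big]\ell(P_n(z))\,dy\,dz .
\end{equation}
For continuous $P$ we use (\ref{Linf}) and (\ref{Lvar}) for $\mathcal L$
as well; (\ref{Lvar}) is the formula given by Gottlieb in that case.

\begin{proposition}
\label{Lstat}
Let $\ell$ be H\"older continuous of order $h$. Then
$v_{jack}-v_{ijack}=\mathrm O(n^{-h})$ almost surely, for $L$ under every
$p$, and for $\mathcal L$ under every $p$ without atoms.
\end{proposition}

\noindent{\bf Proof}:\quad
On an ordered sample $y_1\le\cdots\le y_m$ the statistic equals
$\frac1m\sum_k\ell(s_{mk})y_k$, with fixed points
$s_{mk}\in[\frac{k-1}m,\frac km]$. For $L$ this is the mean value theorem
for integrals. For $\mathcal L$ there are almost surely no ties, and
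$s_{mk}=k/m$.

For given $n$, relabel the data so that $x_1\le\cdots\le x_n$. The
ordered samples obtained by deleting $x_k$ and by deleting $x_{k+1}$
differ only in their $k$th entry. This fact and (\ref{Linf}) give
\begin{align*}
   Q_{k+1}-Q_k \ &= \ \ell(s_{n-1,k})\,(x_{k+1}-x_k),\\
   \phi_{k+1}-\phi_k \ &= \ \ell(k/n)\,(x_{k+1}-x_k).
\end{align*}
Since $|s_{n-1,k}-k/n|\le1/n$, the two coefficients differ by at most
$Cn^{-h}$, where $C$ is a H\"older constant for $\ell$. Both are bounded
by $B=\max|\ell|$, and for $n>2/\alpha$ both vanish unless
$\alpha/2\le k/n\le1-\alpha/2$.

Fix $a<b$ with $P(a)<\alpha/2$ and $P(b)>1-\alpha/2$. Almost surely $P_n$
satisfies these inequalities for large $n$, and then every interval
$[x_k,x_{k+1}]$ with a nonzero coefficient lies in $[a,b]$. Summing over
$k$ shows that $Q_i-Q_j$ and $\phi_i-\phi_j$ are at most $B(b-a)$ in
absolute value and differ by at most $C(b-a)n^{-h}$. Hence $v_{ijack}$ is
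bounded and $|D_{ij}|\le2BC(b-a)^2n^{-h}$. Now apply (\ref{pairs}).
\hfill$\square$

\medskip

Gottlieb (2003) asserts that $\mathcal L$ satisfies the hypothesis of
Proposition~\ref{General} near every $p$, but atoms do cause a genuine
failure. If $p=\theta\delta(-1)+(1-\theta)\delta(0)$, then
$\mathcal L(p)=-\theta\ell(\theta)$, which need not be differentiable in
$\theta$ when $\ell$ is merely H\"older continuous. Even for smooth
$\ell$, Proposition~\ref{Main} shows that $v_{jack}$ tends to
$(\ell(\theta)+\theta\ell'(\theta))^2\,\theta(1-\theta)$, whereas
(\ref{Lvar}) tends to $\ell(\theta)^2\,\theta(1-\theta)$. So the
restriction on $p$ for $\mathcal L$ cannot simply be omitted.

His application to asymptotic normality assumes a continuous $P$ and is
unaffected. When $h>1/2$, Proposition~\ref{Lstat} gives
$n^{1/2}(v_{jack}-v_{ijack})\to0$, so central limit theorems for
$v_{ijack}$, such as that of Gardiner and Sen (1979), carry over to
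$v_{jack}$.

\section*{References}

\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=2pt}

\item Beran, R. (1984). Jackknife approximations to bootstrap estimates.
{\it Ann. Statist.} {\bf 12}, 101--118.

\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance.
{\it Ann. Statist.} {\bf 9}, 586--596.

\item Gardiner, J. C. and Sen, P. K. (1979). Asymptotic normality of a
variance estimator of a linear combination of a function of order
statistics. {\it Z. Wahrsch. Verw. Gebiete} {\bf 50}, 205--221.

\item Gottlieb, A. D. (2001). Asymptotic accuracy of the jackknife
variance estimator for certain smooth statistics. arXiv:math/0109002.

\item Gottlieb, A. D. (2003). Asymptotic equivalence of the jackknife and
infinitesimal jackknife variance estimators for some smooth statistics.
arXiv:math/0301363.

\item Hoeffding, W. (1948). A class of statistics with asymptotically
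normal distribution. {\it Ann. Math. Statist.} {\bf 19}, 293--325.

\item Jaeckel, L. A. (1972). The infinitesimal jackknife. Bell
Laboratories Memorandum MM 72-1215-11.

\item Miller, R. G. (1964). A trustworthy jackknife. {\it Ann. Math.
Statist.} {\bf 35}, 1594--1605.

\item Parr, W. C. and Schucany, W. R. (1982). Jackknifing L-statistics
with smooth weight functions. {\it J. Amer. Statist. Assoc.} {\bf 77},
629--638.

\item Shao, J. and Tu, D. (1995). {\it The Jackknife and Bootstrap}.
Springer, New York.

\end{list}

\end{document}
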